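# A Newton iteration for differentiable set-valued maps beyond metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaydu and Geoffroy solve $f(x)+F(x)\ni0$ by a Newton iteration in which $F$ is linearized by a positively homogeneous map $H$. Near a solution $\bar x$ they obtain a Q-linearly convergent sequence, provided that $H$ is metrically regular and $\nabla f$ is small. In the same Banach space setting, we obtain a Q-superlinearly convergent sequence under a strictly weaker openness condition. If $\dim Y\le\dim X<\infty$ and $H$ is generated by a compact semialgebraic set of matrices, this condition holds for every $\nabla f(\bar x)$ outside an algebraic hypersurface determined by $H$. Both assumptions can then be dropped, although the linearized map may fail to be metrically regular for an open set of derivatives. We prove related generic results for Fredholm operators of nonnegative index and, when $\dim Y\le2$, for arbitrary compact convex sets of matrices. For polytopes of operators and second-order remainders, a transversality condition gives an explicit order of convergence.

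*Keywords:* Generalized equations; $H$-differentiability; Open mappings; Transversality

## 1. Introduction

In 1996, Dontchev [1] studied Newton's method for the generalized equation

$$f(x)+F(x)\ni0, \tag{1}$$

where $f:X\to Y$ and $F:X\rightrightarrows Y$ act between real Banach spaces. He linearized only $f$, and obtained quadratically convergent sequences under metric regularity.

In 2013, Gaydu and Geoffroy [2] linearized $F$ as well. They used Pang's strict $H$-differentiability [3], which goes back to Ioffe's prederivatives [4], and considered the iteration

$$f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_n)+H(x_{n+1}-x_n)\ni0. \tag{2}$$

Their main result is the following; the terminology is recalled in Section 2.

**Linear convergence** (*Gaydu and Geoffroy* [2, Theorem 3.3]). *Let $\bar x$ solve (1) and let $F$ be strictly $H$-differentiable at $\bar x$. Suppose that*

- (i) *near $\bar x$, the derivative $\nabla f$ has Lipschitz constant $\bar\kappa$ and norm at most $\hat\kappa$;*
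- (ii) *$|H|^+<\infty$, the graph of $H$ is locally closed at $(0,0)$, and $H^{-1}$ is pseudo-Lipschitz around $(0,0)$ with constant $\kappa$;*
- (iii) *$\kappa\max\{\bar\kappa,\hat\kappa\}<1/2$.*

*Then every $x_0$ near $\bar x$ starts a sequence that satisfies (2) and converges Q-linearly to $\bar x$.*

Gaydu [5] and Gaydu and Silva [6] used the same linearization of $F$ in other schemes. To our knowledge, these results also rest on metric regularity. So do the theorems on set-valued approximations of $f$ in [7,8]. The semismooth\* method of Gfrerer and Outrata [9] linearizes the set-valued part by coderivatives. Its local analysis uses strong metric regularity or strong metric subregularity around the solution [9,10]; a semilocal analysis is given in [11].

We show that, for the usual choices of $H$, iteration (2) typically needs no such assumption. In finite dimensions, our main result has the following special case.

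**Generic superlinear convergence.** *Let $d\ge m$, let $\mathcal K$ be a nonempty compact semialgebraic set of $m\times d$ matrices, and put $H(u)=\{Bu\mid B\in\mathcal K\}$. There is a nonzero polynomial $\pi$, depending only on $\mathcal K$, with the following property. If $\bar x$ solves (1), $f$ is of class $C^1$, $F$ is strictly $H$-differentiable at $\bar x$, and $\pi(\nabla f(\bar x))\ne0$, then every $x_0$ near $\bar x$ starts a sequence that satisfies (2) and converges Q-superlinearly to $\bar x$.*

This covers interval matrices, operator norm balls, and Clarke Jacobians of piecewise smooth or semialgebraic Lipschitz maps. The map $F$ itself need not be semialgebraic, closed-valued or convex-valued. The result cannot be obtained by showing that regularity is generic: in Example 4.2, neither $\nabla f(\bar x)+H$ nor $f+F$ is metrically regular, for a whole open set of derivatives.

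The main theorem (Theorem 3.5) is stated in Banach spaces. It contains the theorem of [2], with superlinear convergence in place of linear convergence. Its hypothesis, stable openness, is also necessary in the sense of Proposition 3.7. As in [2], the conclusion is the existence of a convergent sequence, not the convergence of all sequences satisfying (2).

Section 2 gathers the tools and Section 3 proves the main theorem. Section 4 treats the order of convergence. Section 5 compares the arguments with earlier ones and discusses their limits.

**Notation.** We write $\mathbb B_r(x)$ for a closed ball, $\mathbb B$ for the closed unit ball, and $d(x,C)$ for the distance to a set. The space of bounded linear operators is $L(X,Y)$. The range of $M$ is $\operatorname{rge}M$, and its codimension is the *corank* of $M$. Norms on $\mathbb R^n$ are Euclidean. Q-superlinear convergence means that $\|x_{n+1}-\bar x\|\le\varepsilon_n\|x_n-\bar x\|$ with $\varepsilon_n\to0$.

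## 2. Background material

A map $H:X\rightrightarrows Y$ is *positively homogeneous* if $0\in H(0)$ and $H(tu)=tH(u)$ for $t>0$. Its outer norm is $|H|^+=\sup\{\|y\|\mid y\in H(\mathbb B)\}$.

**Definition 2.1.** Let $H$ be positively homogeneous. The map $F$ is *strictly $H$-differentiable* at $\bar x$ if, for each $\delta>0$,

$$F(x)\subset F(x')+H(x-x')+\delta\|x-x'\|\mathbb B \tag{3}$$

for all $x,x'$ in some neighborhood of $\bar x$.

**Definition 2.2.** Let $0\in T(0)$. The map $T^{-1}$ is *pseudo-Lipschitz* around $(0,0)$ with constant $\kappa$ if, for some $a>0$,

$$T^{-1}(w)\cap a\mathbb B\subset T^{-1}(w')+\kappa\|w-w'\|\mathbb B\qquad\text{for all }w,w'\in a\mathbb B.$$

This property is equivalent to metric regularity of $T$ around $(0,0)$. We replace it by a property that prescribes no rate.

**Definition 2.3.** A positively homogeneous map $T$ is *$(\varepsilon,\delta)$-open* if

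$$T(v)+\delta\mathbb B\subset T(\mathbb B_\varepsilon(v))\qquad\text{whenever }\|v\|=1.$$

The map $H$ is *stably open at* $A\in L(X,Y)$ if for every $\varepsilon>0$ there is $\delta>0$ such that $A'+H$ is $(\varepsilon,\delta)$-open for all $A'\in\mathbb B_\delta(A)$.

Throughout, $\mathcal K$ denotes a nonempty norm-compact subset of $L(X,Y)$, and

$$H_{\mathcal K}(u)=\{Bu\mid B\in\mathcal K\}.$$

If $H_{\mathcal K}$ is not stably open at $A$, there are $\varepsilon\in(0,1]$, $B\in\mathcal K$, $A_n\to A$, $e_n\to0$ and unit vectors $v_n$ such that

$$(A_n+B)v_n+e_n\notin(A_n+H_{\mathcal K})(\mathbb B_\varepsilon(v_n)). \tag{4}$$

Indeed, the definition gives (4) with operators $B_n\in\mathcal K$ in place of $B$. Pass to a subsequence with $B_n\to B$ and add $(B_n-B)v_n$ to $e_n$.

Let $\Phi(\mathcal K)$ be the set of all $A$ such that $A+B$ is Fredholm of nonnegative index for every $B\in\mathcal K$. This set is open, and it is all of $L(X,Y)$ if $\dim Y\le\dim X<\infty$. We use two standard facts.

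- (F1) An injective Fredholm operator of nonnegative index is invertible.
- (F2) If $M$ is Fredholm, $M_n\to M$, $(\xi_n)$ is bounded and $M_n\xi_n\to0$, then a subsequence of $(\xi_n)$ converges to a point of $\ker M$.

**Definition 2.4.** An operator $A\in\Phi(\mathcal K)$ is *transversal* to $\mathcal K$ if the following holds for every $B\in\mathcal K$ and every unit vector $\xi\in\ker(A+B)$. There is a $C^2$ map $\gamma$ from a neighborhood of $0$ in some $\mathbb R^p$, $p\ge0$, into $L(X,Y)$ such that $\gamma(0)=0$, $B+\gamma(s)\in\mathcal K$ for all $s$, and

$$\operatorname{rge}(A+B)+\{(\gamma'(0)s)\xi\mid s\in\mathbb R^p\}=Y. \tag{5}$$

We call $\mathcal K$ *piecewise smooth* if it is a countable union of sets $\beta(P)$, where $P$ is open in some $\mathbb R^p$, $p\ge0$, and $\beta:P\to L(X,Y)$ is of class $C^\infty$. Polytopes, that is, convex hulls of finitely many operators, are piecewise smooth. So are compact semialgebraic sets of matrices, for which finitely many semialgebraic maps $\beta$ suffice [12, Proposition 2.9.10].

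For general convex sets we need the following theorem.

**Theorem 2.5** (*Ewald, Larman and Rogers* [13]). *For a convex body in $\mathbb R^n$, $n\ge2$, the unit vectors parallel to a nondegenerate segment in its boundary form a set of $\sigma$-finite $(n-2)$-dimensional Hausdorff measure.*

Apply this to countably many truncations of the epigraph of a convex function $\varphi:\mathbb R^d\to\mathbb R$. It follows that the vectors parallel to a nondegenerate segment in the graph of $\varphi$ form a Lebesgue null subset of $\mathbb R^{d+1}$.

## 3. Local behavior of the Newton iteration

Our standing assumption on (1) is the following.

**(A)** *The point $\bar x$ solves (1), $f$ is Fréchet differentiable near $\bar x$, $\nabla f$ is continuous at $\bar x$, and $F$ is strictly $H$-differentiable at $\bar x$.*

The possible successors of $x$ in (2) form the set

$$N(x)=\{x+u\mid 0\in f(x)+\nabla f(x)u+F(x)+H(u)\}.$$

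We also put

$$R(x)=d\big(0,\ f(x)+\nabla f(x)(\bar x-x)+F(x)+H(\bar x-x)\big).$$

Four lemmas precede the main theorem. The first turns openness into an estimate for one step.

**Lemma 3.1.** *Assume (A). Then $R(x)=o(\|x-\bar x\|)$. If $\nabla f(x)+H$ is $(\varepsilon,\delta)$-open and $R(x)<\delta\|x-\bar x\|$, then $d(\bar x,N(x))\le\varepsilon\|x-\bar x\|$.*

**Proof.** We have

$$R(x)\le\|f(x)+\nabla f(x)(\bar x-x)-f(\bar x)\|+d\big(-f(\bar x),F(x)+H(\bar x-x)\big). \tag{6}$$

The first term is $o(\|x-\bar x\|)$ by the assumptions on $f$. So is the second, by (3) and $-f(\bar x)\in F(\bar x)$.

For the second assertion, put $T=\nabla f(x)+H$, $t=\|x-\bar x\|>0$ and $v=(\bar x-x)/t$. Since $R(x)<\delta t$, some $z\in F(x)$ satisfies $-(f(x)+z)/t\in T(v)+\delta\mathbb B$. This vector therefore lies in $T(u)$ for some $u\in\mathbb B_\varepsilon(v)$. Then $x+tu\in N(x)$ and $\|x+tu-\bar x\|=t\|u-v\|\le\varepsilon t$. $\square$

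The next lemma is the central step. Moving a vector along an approximate kernel direction of an operator hardly changes its image. A short move of this kind reaches a point where variations of the operator supply the directions missing from its range.

**Lemma 3.2.** *Let $r\ge1$ be an integer, let $M$ be a Fredholm operator of corank at most $r$, and let $\xi\in\ker M$ be a unit vector. Let $\gamma:P\to L(X,Y)$ be of class $C^2$ on an open neighborhood $P$ of $0\in\mathbb R^p$, with $\gamma(0)=0$ and*

$$\operatorname{rge}M+\{(\gamma'(0)s)\xi\mid s\in\mathbb R^p\}=Y.$$

*Then there is $c>0$ with the following property. If $0<\varepsilon\le1$, $\|v\|=\|\xi'\|=1$ and*

$$\|M'-M\|\le c,\quad\|\xi'-\xi\|\le c,\quad\|M'\xi'\|\le c\varepsilon^{2r-1},\quad\|e\|\le c\varepsilon^{2r},$$

*then $(M'+\gamma(s))u=M'v+e$ for some $s\in P$ and $u\in\mathbb B_\varepsilon(v)$.*

**Proof.** All constants below depend only on $M,\xi,\gamma,r$. After restricting $\gamma$ to a subspace, we may assume that $p\le r$ is the corank of $M$. Let $X_1$ be a closed complement of $\ker M$, and give $X_1\times\mathbb R^p$ the sum norm. For $u\in X$ define

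$$\Lambda_u:X_1\times\mathbb R^p\to Y,\qquad\Lambda_u(\eta,s)=M'\eta+(\gamma'(0)s)u.$$

This is an isomorphism when $M'=M$ and $u=\xi$. Hence, for small $c$, the operator $\Lambda_{\xi'}$ is an isomorphism with uniformly bounded inverse.

Define linear maps $J:\mathbb R^p\to X_1$ and $D:\mathbb R^p\to\mathbb R^p$ by

$$(Js,Ds)=\Lambda_{\xi'}^{-1}\big((\gamma'(0)s)v\big).$$

Their norms are uniformly bounded, and for every real $t$,

$$\Lambda_{v+t\xi'}(\eta,s)=\Lambda_{\xi'}\big(\eta+Js,\ (D+tI)s\big). \tag{7}$$

Consider the $r+1$ open discs in $\mathbb C$ with centers $j\varepsilon/(2r)$, $0\le j\le r$, and radius $\varepsilon/(4r)$. They are disjoint, so one of them contains no eigenvalue of $-D$. Let $t\in[0,\varepsilon/2]$ be its center and put $u_0=v+t\xi'$. Then $|\det(D+tI)|\ge(\varepsilon/(4r))^p$. Cramer's rule and (7) give

$$\|\Lambda_{u_0}^{-1}\|\le C_1\varepsilon^{-r}.$$

For $p=0$ this bound is immediate.

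With $u=u_0+\eta$, the equation to be solved becomes $\Lambda_{u_0}(\eta,s)+\rho(\eta,s)=0$, where

$$\rho(\eta,s)=tM'\xi'-e+(\gamma(s)-\gamma'(0)s)u_0+\gamma(s)\eta.$$

We have $\|\rho(0,0)\|\le2c\varepsilon^{2r}$. Since $\gamma$ is $C^2$ and $\|u_0\|\le3/2$, there are $a_0,C_2>0$ such that $\rho$ is defined and $C_2a$-Lipschitz on $a\mathbb B$ for all $a\le a_0$. Put

$$a_1=\min\{a_0,\ 1/2,\ 1/(2C_1C_2)\},\qquad a=a_1\varepsilon^r,$$

and require $c\le a_1/(4C_1)$. Then $-\Lambda_{u_0}^{-1}\rho$ is $\frac12$-Lipschitz on $a\mathbb B$, and its value at the origin has norm at most $a/2$. It therefore has a fixed point $(\eta,s)\in a\mathbb B$. Finally, $\|u-v\|\le t+a\le\varepsilon$. $\square$

**Lemma 3.3.** *Let $\mathcal K$ be piecewise smooth. There is a meager set $\mathcal E\subset\Phi(\mathcal K)$ such that every $A\in\Phi(\mathcal K)\setminus\mathcal E$ is transversal to $\mathcal K$. If $\dim Y\le\dim X<\infty$, then $\mathcal E$ is Lebesgue null. If in addition $\mathcal K$ is semialgebraic, $\mathcal E$ can be chosen inside the zero set of a nonzero polynomial.*

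**Proof.** For each of the countably many maps $\beta:P\to\mathcal K$ covering $\mathcal K$, define $\mathcal E_\beta$ as follows. It consists of the $A\in\Phi(\mathcal K)$ for which there are $s\in P$ and a unit vector $\xi\in\ker(A+\beta(s))$ such that the operator

$$(\dot s,\dot\xi)\mapsto(\beta'(s)\dot s)\xi+(A+\beta(s))\dot\xi \tag{8}$$

is not onto. Let $\mathcal E=\bigcup_\beta\mathcal E_\beta$. If $A\notin\mathcal E$ and $B=\beta(s_0)$, then (5) holds with $\gamma(s)=\beta(s_0+s)-B$.

Restricting $s$ to a compact subset of $P$ gives a subset of $\mathcal E_\beta$ that is closed in $\Phi(\mathcal K)$. This follows from (F2), since surjectivity is an open condition. To prove that $\mathcal E$ is meager, it thus suffices to show that each $\mathcal E_\beta$ has empty interior.

Fix $A_0\in\Phi(\mathcal K)$. There are a finite-dimensional subspace $Y_0\subset Y$ and functionals $\ell_1,\dots,\ell_k\in X^*$ such that

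$$\operatorname{rge}M+Y_0=Y,\qquad\ker M\cap\bigcap_j\ker\ell_j=\{0\} \tag{9}$$

for all $M$ in a neighborhood of $A_0+\mathcal K$. Indeed, (9) can be arranged for one Fredholm operator, it persists under small perturbations, and $\mathcal K$ is compact.

Let $\mathcal Z$ be the finite-dimensional space of operators $\sum_j\ell_j(\cdot)y_j$ with $y_j\in Y_0$. Let $V$ be a small open neighborhood of $0$ in $\mathcal Z$, and define

$$\Theta(Z,s,\xi)=(A_0+Z+\beta(s))\xi\qquad\text{on }V\times P\times(X\setminus\{0\}).$$

At a zero of $\Theta$, (9) gives $\mathcal Z\xi=Y_0$ and shows that the derivative of $\Theta$ is onto. This derivative is also Fredholm. Hence $W=\Theta^{-1}(0)$ is a $C^\infty$ manifold with finite-dimensional components. It is $\sigma$-compact by (F2).

By Sard's theorem, almost every $Z\in V$ is a regular value of the projection $W\to V$. Take such a $Z$ and a point $(Z,s,\xi)\in W$, and put $A=A_0+Z$. Every $\dot Z\in\mathcal Z$ is the first component of a tangent vector to $W$ at this point, so $\dot Z\xi$ lies in the range of (8). That range contains both $Y_0$ and $\operatorname{rge}(A+\beta(s))$, and hence equals $Y$. Thus $A_0+Z\notin\mathcal E_\beta$ for almost every $Z\in V$, and $A_0$ is not an interior point of $\mathcal E_\beta$.

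If $\dim Y\le\dim X<\infty$, the same argument applies with $A_0=0$, $Y_0=Y$ and $V=\mathcal Z=L(X,Y)$. It shows that $\mathcal E$ is null. With finitely many semialgebraic maps $\beta$, the set $\mathcal E$ is semialgebraic by the Tarski–Seidenberg theorem. A null semialgebraic set lies in the zero set of a nonzero polynomial. $\square$

A convex set need not be piecewise smooth. For such sets, Theorem 2.5 replaces Sard's theorem at corank one.

**Lemma 3.4.** *Let $X=\mathbb R^d$, $Y=\mathbb R^m$, $d\ge m$, and let $\mathcal K$ be convex. Almost every matrix $A$ has the following property. If $B_0\in\mathcal K$, $A+B_0$ has rank $m-1$, $v\in X$ and $\varepsilon>0$, then*

$$y\in(A'+H_{\mathcal K})(\mathbb B_\varepsilon(v))\qquad\text{for all }(A',y)\text{ near }(A,(A+B_0)v).$$

**Proof.** A matrix of rank $m-1$ has an invertible submatrix of order $m-1$, in one of finitely many positions. It suffices to treat one position, say the upper left block, which is empty if $m=1$. Call a matrix *pivotable* if this block is invertible.

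Put $k=d-m+1\ge1$ and write $y=(\hat y,y_m)\in\mathbb R^{m-1}\times\mathbb R$. Let $M$ be pivotable and $(z,t)\in\mathbb R^{m-1}\times\mathbb R^k$. There is exactly one vector $u=u_M(z,t)$ whose last $k$ coordinates are $t$ and which satisfies $\widehat{Mu}=z$. Put $\lambda_M(z,t)=(Mu)_m$. Both $u_M(z,t)$ and $\lambda_M(z,t)$ are linear in $(z,t)$ and continuous in $(M,z,t)$.

*The exceptional set.* Consider closed balls $U$ of matrices that have rational center and radius and meet $\mathcal K$. Let $\Sigma$ consist of the pairs $(A,\tau)$, $\tau\in\mathbb R^k\setminus\{0\}$, for which there are such a ball $U$, a sign $\sigma$, a point $(z,t)$ and $\ell>0$ with two properties: all matrices in $A+U$ are pivotable, and

$$\theta\mapsto\max_{B\in\mathcal K\cap U}\sigma\lambda_{A+B}(z,t+\theta\tau)\quad\text{is constant on }[0,\ell]. \tag{10}$$

The set $\Sigma$ is $\sigma$-compact. To see this, fix $U$, $\sigma$ and an integer $j\ge1$, and take $\ell=1/j$. Bound the norms of $A,\tau,z,t$ by $j$, and bound $\|\tau\|$ and the absolute values of the block determinants from below by $1/j$. The resulting set of quadruples $(A,\tau,z,t)$ satisfying (10) is compact.

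We claim that $\Sigma$ is null. Fix the first $m-1$ columns of $A$. Let $Z$ be the matrix of its last $k$ columns, and let $A^0$ be $A$ with these columns replaced by zero. Then

$$\lambda_{A+B}(z,t)=\lambda_{A^0+B}(z-\widehat{Zt},t)+(Zt)_m.$$

The countably many functions $\varphi=\max_{B\in\mathcal K\cap U}\sigma\lambda_{A^0+B}$ are finite and convex on $\mathbb R^d$, and they do not depend on $Z$. If (10) holds, the graph of one of them contains a nondegenerate segment parallel to

$$\big(-\widehat{Z\tau},\ \tau,\ -\sigma(Z\tau)_m\big)\in\mathbb R^{d+1}.$$

By Theorem 2.5, this vector belongs to a fixed null set. As a function of $(Z,\tau)$ it is a submersion for $\tau\ne0$, so $(Z,\tau)$ also belongs to a null set. Fubini's theorem proves the claim. Consequently, for almost every $A$ there is $\tau\ne0$ with $(A,\tau)\notin\Sigma$.

*Openness.* Fix such $A$ and $\tau$. Let $A+B_0$ be pivotable of rank $m-1$, put $w=(A+B_0)v$, and let $t_0$ be the last $k$ coordinates of $v$. The last row of $A+B_0$ is a combination of the others. Hence

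$$\lambda_{A+B_0}(\hat w,t)=w_m\qquad\text{for all }t.$$

Choose a rational ball $U\ni B_0$ and $\ell>0$ so small that all matrices in $A+U$ are pivotable and

$$u_{A+B}(\hat w,t_0+\theta\tau)\in\mathbb B_{\varepsilon/2}(v)\qquad\text{for }(B,\theta)\in Q:=(\mathcal K\cap U)\times[0,\ell].$$

For $(z,t)=(\hat w,t_0)$ and either sign, the function in (10) is at least $\sigma w_m$ and is not constant. Thus $\lambda_{A+B}(\hat w,t_0+\theta\tau)-w_m$ takes both strictly positive and strictly negative values on $Q$.

For $(A',y)$ near $(A,w)$, the same is true of $\lambda_{A'+B}(\hat y,t_0+\theta\tau)-y_m$. Since $Q$ is compact, $u_{A'+B}(\hat y,t_0+\theta\tau)$ is still defined on $Q$ and lies in $\mathbb B_\varepsilon(v)$. Since $Q$ is convex, the intermediate value theorem gives a point of $Q$ at which $(A'+B)u=y$. $\square$

We come to the main result.

**Theorem 3.5.** *Assume (A), and suppose that $H$ is stably open at $A:=\nabla f(\bar x)$. Then*

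$$d(\bar x,N(x))=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x. \tag{11}$$

*There is $a>0$ such that every $x_0\in\mathbb B_a(\bar x)$ starts a sequence in $\mathbb B_a(\bar x)$ that satisfies (2) and converges Q-superlinearly to $\bar x$.*

*Moreover, $H$ is stably open at $A$ in each of the following cases.*

- (a) *For some $A_0\in L(X,Y)$, the graph of $A_0+H$ is locally closed at $(0,0)$, the map $(A_0+H)^{-1}$ is pseudo-Lipschitz around $(0,0)$ with constant $\kappa$, and $\kappa\|A-A_0\|<1$.*
- (b) *$H=H_{\mathcal K}$, and $A\in\Phi(\mathcal K)$ is transversal to $\mathcal K$.*
- (c) *$H=H_{\mathcal K}$ with $\mathcal K$ piecewise smooth, and $A\in\Phi(\mathcal K)$ lies outside a meager set depending only on $\mathcal K$. If $\dim Y\le\dim X<\infty$, this set is null, and for semialgebraic $\mathcal K$ it lies in an algebraic hypersurface.*
- (d) *$H=H_{\mathcal K}$ with $\mathcal K$ convex, $\dim Y\le\dim X<\infty$, and $A$ lies outside a null set depending only on $\mathcal K$. In addition, either $\dim Y\le2$ or every operator in $A+\mathcal K$ has corank at most one.*

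Assumptions (i)–(iii) of Gaydu and Geoffroy give case (a) with $A_0=0$.

**Proof.** Given $\varepsilon>0$, take $\delta$ from Definition 2.3. For $x\ne\bar x$ near $\bar x$ we have $\|\nabla f(x)-A\|\le\delta$ and $R(x)<\delta\|x-\bar x\|$. Lemma 3.1 then gives (11).

Choose $a\le1/4$ such that $d(\bar x,N(x))\le\frac14\|x-\bar x\|$ on $\mathbb B_a(\bar x)$. Select $x_{n+1}\in N(x_n)$ with

$$\|x_{n+1}-\bar x\|\le d(\bar x,N(x_n))+\|x_n-\bar x\|^2. \tag{12}$$

This is also possible when $x_n=\bar x$, because $\bar x\in N(\bar x)$. Each step at least halves the error. By (11) and (12), the convergence is Q-superlinear.

*Case (a).* We use the Lyusternik–Graves iteration. Put $T=A_0+H$; we may assume $\kappa>0$. By homogeneity, $T$ has closed graph and

$$T^{-1}(w)\subset T^{-1}(w')+\kappa\|w-w'\|\mathbb B\qquad\text{for all }w,w'\in Y.$$

Fix $\theta$ with $\kappa\|A-A_0\|<\theta<1$. For $A'$ near $A$, the operator $E=A'-A_0$ satisfies $\kappa\|E\|\le\theta$.

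Let $w_0\in T(v)$, $y=w_0+Ev+e$ and $u_0=v$. Put $w_{j+1}=y-Eu_j$, and choose $u_{j+1}\in T^{-1}(w_{j+1})$ with $\|u_{j+1}-u_j\|\le\kappa\|w_{j+1}-w_j\|$. Then $\|u_{j+1}-u_j\|\le\theta^j\kappa\|e\|$. The limit $u$ satisfies $y\in(A'+H)(u)$ and $\|u-v\|\le\kappa\|e\|/(1-\theta)$. Hence

$$A'+H\ \text{ is }\ \big(\varepsilon,(1-\theta)\varepsilon/\kappa\big)\text{-open for every }\varepsilon>0. \tag{13}$$

*Case (b).* Suppose that (4) holds, and put $M=A+B$. If $M$ is injective, it is invertible by (F1). Then $u=v_n+(A_n+B)^{-1}e_n$ contradicts (4) for large $n$.

Otherwise, take a unit vector $\xi\in\ker M$ and a map $\gamma$ as in Definition 2.4. Since $\varepsilon$ is fixed and $(A_n+B)\xi\to0$, Lemma 3.2 applies for large $n$ with $M'=A_n+B$, $\xi'=\xi$, $v=v_n$ and $e=e_n$. As $B+\gamma(s)\in\mathcal K$, its conclusion contradicts (4).

*Case (c).* Combine case (b) with Lemma 3.3.

*Case (d).* Exclude the null set of Lemma 3.4. Exclude also the boundary of the convex set $-\mathcal K$ in $L(X,Y)$, which is null. Suppose that (4) holds, and pass to a subsequence with $v_n\to v$.

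If $A+B$ is onto, the operators $A_n+B$ have uniformly bounded right inverses for large $n$, which contradicts (4). If $A+B$ has corank one, Lemma 3.4 with radius $\varepsilon/2$ contradicts (4). The only remaining possibility is $\dim Y=2$ and $A+B=0$. Then $B$ is an interior point of $\mathcal K$. So $B+e_nv_n^{\mathsf T}\in\mathcal K$ for large $n$, and $u=v_n$ contradicts (4). $\square$

If $F$ has a suitable selection, $H$ need not be given by a set of operators. This applies to single-valued $F$, and to $F(x)=g(x)+C$ with $g$ strictly $H$-differentiable and $C$ any set.

**Corollary 3.6.** *Let $d\ge m$ and let $H:\mathbb R^d\rightrightarrows\mathbb R^m$ be positively homogeneous, with closed convex values and $|H|^+<\infty$. Suppose that $H$ has a semialgebraic graph or that $m\le2$. Then there is a null set $\mathcal E$, depending only on $H$, with the following property. Assume (A), let $\nabla f(\bar x)\notin\mathcal E$, and suppose that $F$ has near $\bar x$ a selection $g$ that is strictly $H$-differentiable at $\bar x$, with $g(\bar x)=-f(\bar x)$. Then the convergence conclusions of Theorem 3.5 hold.*

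**Proof.** Put $\mathcal K=\{B\mid Bu\in H(u)\text{ for all }u\}$. This set is compact and convex, and it is semialgebraic if $H$ is.

By (3) and $|H|^+<\infty$, the map $g$ is Lipschitz near $\bar x$. Given $\delta>0$, (3) also yields $\nabla g(x)u\in H(u)+\delta\|u\|\mathbb B$ at all points of differentiability close to $\bar x$. Hence the Clarke Jacobian $\partial g(\bar x)$ lies in $\mathcal K$, which is therefore nonempty.

The upper semicontinuity of $\partial g$ and the mean value inclusion

$$g(x)-g(x')\in\operatorname{co}\big(\partial g([x,x'])\big)(x-x')$$

[14, Propositions 2.6.2 and 2.6.5] show that $g$ is strictly $H_{\mathcal K}$-differentiable at $\bar x$. Apply case (c) or (d) to $f$, $g$ and $H_{\mathcal K}$. Every step of (2) for these data is a step for $f$, $F$ and $H$. $\square$

For maps $H_{\mathcal K}$ in finite dimensions, no weaker condition on $\nabla f(\bar x)$ and $H$ can guarantee (11).

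**Proposition 3.7** (*Necessity of stable openness*). *Let $X$ and $Y$ be finite-dimensional and $H=H_{\mathcal K}$. Then (11) holds for all $f,F,\bar x$ satisfying (A) with $\nabla f(\bar x)=A$ if and only if $H$ is stably open at $A$.*

**Proof.** Sufficiency is part of Theorem 3.5. For necessity, suppose that (4) holds. Put

$$t_n=4^{-n},\qquad z_n=-t_nv_n,\qquad e_n'=e_n+(A_n-A)v_n.$$

Let $\chi$ be a smooth function supported in $\frac12\mathbb B$ and equal to $1$ near $0$. Define $F(x)=\{Bx\}$ and

$$f(x)=Ax+\sum_n\chi\Big(\frac{x-z_n}{t_n}\Big)\big[(A_n-A)(x-z_n)-t_ne_n'\big].$$

The summands have disjoint supports. The $n$th one is uniformly $o(t_n)$, and its derivative tends uniformly to zero. Thus $f$ is $C^1$, $\nabla f(0)=A$, and (A) holds at $\bar x=0$. Moreover,

$$\nabla f(z_n)=A_n,\qquad f(z_n)+Bz_n=-t_n\big((A_n+B)v_n+e_n\big).$$

By (4), $d(0,N(z_n))\ge\varepsilon\|z_n\|$. So (11) fails. $\square$

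## 4. Order of convergence of the Newton iteration

We now assume second-order remainders:

$$\nabla f\text{ is Lipschitz near }\bar x,\qquad d\big(-f(\bar x),F(x)+H(\bar x-x)\big)=O(\|x-\bar x\|^2). \tag{14}$$

**Theorem 4.1.** *Assume (A) and (14), and put $A=\nabla f(\bar x)$. Then*

$$d(\bar x,N(x))=O\big(\|x-\bar x\|^{1+1/q}\big), \tag{15}$$

*and the sequences (12) converge with Q-order at least $1+1/q$, in each of the following cases:*

1. *with $q=1$, in case (a) of Theorem 3.5;*
2. *with $q=2r$, if $H=H_{\mathcal K}$ for a polytope $\mathcal K$, $A\in\Phi(\mathcal K)$ is transversal to $\mathcal K$, and the integer $r\ge1$ bounds the coranks of the operators in $A+\mathcal K$;*
3. *with some finite $q\ge1$, if $X,Y$ are finite-dimensional and $H$ is semialgebraic and stably open at $A$.*

**Proof.** It suffices to find $c>0$ such that, for all small $\varepsilon>0$,

$$A'+H\text{ is }(\varepsilon,c\varepsilon^q)\text{-open whenever }\|A'-A\|\le c\varepsilon^q. \tag{16}$$

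Indeed, by (6) and (14) there is $L>0$ with $\|\nabla f(x)-A\|\le Lt$ and $R(x)<Lt^2$ for small $t=\|x-\bar x\|>0$. Lemma 3.1 with $\varepsilon=(Lt/c)^{1/q}$ gives (15), and (12) gives the order.

In case 1, (16) follows from (13).

In case 3, let $\delta(\varepsilon)$ be half the supremum of the numbers $\delta\le1$ that are admissible in Definition 2.3. This function is positive and semialgebraic. It is therefore bounded below near zero by some $c\varepsilon^q$ [12, Proposition 2.6.1], which gives (16).

In case 2, suppose that (16) fails for every $c$. After passing to a subsequence, we obtain $A_n\to A$, $B_n\to B$ in $\mathcal K$, $\varepsilon_n\in(0,1]$, unit vectors $v_n$ and $\|e_n\|\le\varepsilon_n^{2r}/n$ such that

$$M_nv_n+e_n\notin(A_n+H)(\mathbb B_{\varepsilon_n}(v_n)),\qquad M_n:=A_n+B_n. \tag{17}$$

For large $n$, the operator $M_n$ is Fredholm of nonnegative index. Suppose that $\|M_n\xi\|\ge\varepsilon_n^{2r-1}\|\xi\|/n$ for all $\xi$. Then $M_n$ is invertible by (F1), and $u=v_n+M_n^{-1}e_n$ contradicts (17). Hence there are unit vectors $\xi_n$ with $\|M_n\xi_n\|\le\varepsilon_n^{2r-1}/n$. By (F2) we may assume that $\xi_n\to\xi\in\ker(A+B)$.

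Take $\gamma$ for $B$ and $\xi$ as in Definition 2.4. Within its affine hull, $\mathcal K$ is defined by finitely many affine inequalities. Those active at $B$ are constant in the directions $\gamma'(0)s$, because along $B+\gamma(s)$ they have an extremum at $s=0$. The others are strict near $B$. Thus there is an open neighborhood $P$ of $0$ such that $B_n+\gamma'(0)s\in\mathcal K$ for all $s\in P$ and all large $n$.

Apply Lemma 3.2 to $M=A+B$ and the linear map $\gamma'(0)$ on $P$, with $M'=M_n$ and $\xi'=\xi_n$. For large $n$ it contradicts (17). $\square$

Case 1 contains the quadratic convergence result [2, Theorem 4.3]. Its hypotheses give $\kappa\|A\|<2/3$, and by [2, Lemma 4.2] they make the distance in (14) zero near $\bar x$.

For $r=1$, the exponent $3/2$ in (15) cannot be improved, even generically.

**Example 4.2.** Let $X=Y=\mathbb R^2$, $\mathcal K=\{\theta I\mid|\theta|\le1\}$ and $H=H_{\mathcal K}$. Let $A$ have eigenvalues $a\in(-1,1)$ and $b>1$. Such matrices form an open set. Use coordinates in which $A=\operatorname{diag}(a,b)$.

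The only singular matrix in $A+\mathcal K$ is $A-aI$, and (5) holds there with $\gamma(s)=sI$. So $A$ is transversal to $\mathcal K$, and we may take $r=1$. Put

$$f(x)=Ax,\qquad F(x)=\{-ax+(x_2^2,0)\},\qquad\bar x=0.$$

Then (A) and (14) hold. For $x=(0,t)$ with $t>0$, each $z\in N(x)$ satisfies

$$(a+\theta)z_1=-t^2,\qquad z_2=t\,\frac{a+\theta}{b+\theta}$$

for some $|\theta|\le1$. Hence $|z_1z_2|\ge t^3/(b+1)$, and $d(0,N(x))\ge c\,t^{3/2}$ for some $c>0$.

By case 1 of Theorem 4.1, $A+H$ is therefore not metrically regular around $(0,0)$. The map $f+F$ has a parabola as its range and vanishes on a line. It is thus neither metrically regular nor strongly metrically subregular at the solution.

The same loss occurs when $H$ is generated by the Clarke Jacobian of $F$. Take

$$f(x)=(-x_2^2,x_2),\qquad F(x)=\{(\|x\|,0)\},\qquad H(u)=[-\|u\|,\|u\|]\times\{0\}.$$

A step $u$ from $(0,t)$, $t>0$, must satisfy $u_2=-t$ and $\|u\|\ge t+t^2$. Hence $|u_1|\ge\sqrt2\,t^{3/2}$.

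## 5. Concluding remarks

*Newton methods based on regularity.*

The closest earlier result is the theorem of Gaydu and Geoffroy [2]. Case (a) of Theorem 3.5 sharpens it by a standard argument. The substance of the present paper lies in cases (b)–(d), which allow the linearized map to be irregular.

Sets of operators also appear in [8, Theorem 5.1], where the partial linearization associated with every operator in the set must be regular. Here $A+\mathcal K$ may contain singular operators, and no semismoothness is assumed. On the other hand, the results in [9–11] control every run of their algorithms under the stated selection rules. The choice (12), like the construction in [2], uses $\bar x$.

*Sources of the techniques.*

Condition (5) says that $(s,u)\mapsto(A+B+\gamma(s))u$ is 2-regular at the origin in the direction $(0,\xi)$, in the sense of Avakov [15]. Square-root estimates are familiar in that theory. Lemma 3.2 derives from this single condition an estimate at every point $(0,v)$ with $\|v\|=1$, uniformly in $v$.

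Lemma 3.3 follows the classical parametric transversality argument. Ioffe's Sard theorem [16] gives metric regularity of tame maps at generic values. It does not apply to our question, in which the value is fixed at zero. The use of Theorem 2.5 to control exceptional sets of nonsmooth functions appears in the work of Pavlica and Zajíček [17]. The fact that the Clarke Jacobian is a strict prederivative, used in Corollary 3.6, goes back to [4].

*The remaining assumptions.*

Some derivatives must be excluded. For $f(x)=-x$, $F(x)=\{x+x^2\}$ and $H(u)=\{u\}$ on $\mathbb R$, the set $N(x)$ is empty for every $x\ne0$. Here $\kappa\|\nabla f(0)\|=1$, so the constant $1$ in case (a) is also optimal.

The dimension restriction cannot be dropped from the generic statements. If $0<\dim X<\dim Y<\infty$, take any injective $A$ and a vector $e\notin\operatorname{rge}A$. Put $f(x)=Ax+\|x\|^2e$ and $F\equiv H\equiv\{0\}$. Again $N(x)$ is empty for every $x\ne0$.

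We do not know whether the corank restriction in case (d) can be removed when $\dim Y\ge3$ and $\mathcal K$ is convex but not piecewise smooth.
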